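\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.75cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf On Short Proofs of the Impossibility Theorems for Measuring Divisiveness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Endriss gave three impossibility theorems for functions that select the most
divisive of $m\geq 3$ proposals from ranked preferences. We prove each of them,
for all such $m$, in a few lines. The theorem on Pareto Efficiency needs only
one agent and extends to $m=2$. The theorems on profile indices and on Clone
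Consistency both follow from one two-agent profile, without any case
distinction on~$m$. The first two proofs are simpler than the original ones.
The third is not: it extends Endriss's argument from $m=3$ to all $m\geq 3$.
We show that its ingredients are unavoidable. None of its four axioms can be
dropped, and every proof must use a profile in which exactly half of the agents
reverse three consecutive proposals. In particular, the four axioms are
compatible when the number of agents is odd.
\end{abstract}

\section{Introduction}

A platform for online deliberation that collects rankings of policy proposals
may want to tell its users which proposals divide them most.
\citet{Endriss2025} models this task by means of \emph{divisiveness selection
functions} and studies them axiomatically. His central axiom, Position
Unanimity, says that a proposal to which everybody assigns the same rank is not
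among the most divisive ones, unless all rankings coincide. He shows that this
axiom conflicts with $(i)$~Pareto Efficiency, even in a weakened form, with
$(ii)$~deriving divisiveness from a neutral index of polarisation or diversity,
and with $(iii)$~Clone Consistency together with Anonymity and Neutrality. In
this note we ask how little is needed to prove these results.

\paragraph{Related work.}
Measuring divisiveness from reported preferences was proposed by
\citet{Navarrete2024} and developed by \citet{Colley2023}, who also consider
proposals of unanimous rank. For the selection of conflicting pairs,
\citet[Proposition~1]{Delemazure2024} prove a close relative of~$(i)$. Clones
were introduced by \citet{Tideman1987}, and their structure within a profile was
studied by \citet{Elkind2012}. That Anonymity and Neutrality force ties on
symmetric profiles, and that such ties depend on the arithmetic of the
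electorate size, is classical \citep{Moulin1983}; see \citet{Xia2022} for a
recent treatment.

The closest earlier proofs are Endriss's own. All comparisons below refer to the
December 2025 version of his paper, in which $(i)$--$(iii)$ are Theorems~5--7.
A later version, extending \citet{Endriss2026}, includes a list of errata. We
have not been able to consult that list or the revised proofs, which may
anticipate some of our observations.

\paragraph{Contribution.}
We prove all three theorems at full strength, directly from the definitions.
For~$(i)$, one ranking replaces two, and the result extends to two proposals.
For~$(ii)$, the original proof reverses the entire ranking and relies on there
being a middle proposal, so it leaves an even number of proposals as a separate
case. We reverse only three proposals, which removes the case distinction and
leaves just three index values to compare. The same profile then
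settles~$(iii)$, for which the original proof treats only three proposals.

Result~$(iii)$ has the best claim to be the main theorem, and here we fall short
of simplifying the original reasoning: for three proposals, our proof is
Endriss's. What we prove instead is that no proof can use fewer of the axioms,
fewer agents, or a profile with less disagreement. As a by-product, we
determine the electorate sizes for which $(iii)$ holds.

\paragraph{Paper overview.}
Sections~\ref{sec:model} and~\ref{sec:axioms} recall the model and the axioms.
Section~\ref{sec:imp} contains the three proofs. Section~\ref{sec:limits}, on
which those proofs do not depend, establishes the limits to further
simplification.

\section{The Model}\label{sec:model}

The definitions in this section and the axioms in the next are due to
\citet{Endriss2025}.

\paragraph{Notation and terminology.}
Fix a set $X$ of $m$ \emph{proposals}. A \emph{profile} $R$ assigns a strict
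ranking of $X$ to each member of a finite nonempty set $N\subset\mathbb{N}$ of
\emph{agents}. We write rankings as words, best proposal first, and profiles of
agents $1,\ldots,n$ as tuples of words.

A profile is \emph{unanimous} if all of its rankings are equal. We call a
proposal \emph{fixed} in $R$ if it has the same position in all rankings of~$R$.
Thus $R$ is unanimous exactly when all proposals are fixed. Two distinct
proposals are \emph{clones} in $R$ if they are adjacent in every ranking. A
proposal is \emph{Pareto-dominated} if some other proposal is above it in every
ranking.

\begin{definition}
A \textbf{divisiveness selection function} (DSF) $\Delta$ assigns to every
profile $R$ a nonempty set $\Delta(R)\subseteq X$.
\end{definition}

\paragraph{Profile indices.}
A \emph{profile index function} $\delta$ assigns a real number to every profile.
It is \emph{neutral} if $\delta(\sigma(R))=\delta(R)$ for all profiles $R$ and
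permutations $\sigma$ of~$X$, where $\sigma(R)$ is $R$ with the proposals
renamed by~$\sigma$. Let $R^{\hat x}$ be the result of lifting $x$ to first
place in every ranking of~$R$.

\begin{definition}
The \textbf{profile-index-based DSF} induced by $\delta$ is given by
\[ \Delta_\delta(R) \;=\; \argmin_{x\in X}\,\delta(R^{\hat x}). \]
\end{definition}

\section{Normative Requirements}\label{sec:axioms}

Each axiom below is a condition on a DSF $\Delta$ that must hold at every
profile~$R$.

\begin{axiom}[Anonymity]
$\Delta(R\circ\pi)=\Delta(R)$ for every bijection $\pi:\mathbb{N}\to\mathbb{N}$.
\end{axiom}

\begin{axiom}[Neutrality]
$\Delta(\sigma(R))=\sigma(\Delta(R))$ for every permutation $\sigma$ of $X$.
\end{axiom}

\begin{axiom}[Position Unanimity]
If $R$ is not unanimous, then $\Delta(R)$ contains no fixed proposal.
\end{axiom}

\begin{axiom}[Weak Position Unanimity]
If $\Delta(R)$ contains a fixed proposal, then $\Delta(R)=X$.
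\end{axiom}

\begin{axiom}[Clone Consistency]
If $x,y\in\Delta(R)$ are distinct and are not clones, then $\Delta(R)$ contains
every clone of~$x$.
\end{axiom}

\begin{axiom}[Pareto Efficiency]
$\Delta(R)$ contains no Pareto-dominated proposal.
\end{axiom}

\noindent
The condition $x\neq y$ in Clone Consistency is implicit in the original.
Allowing $x=y$ would force clones always to be selected together, a stronger
demand that Endriss expressly declines to make. The results of
Section~\ref{sec:imp} hold under either reading, while those of
Section~\ref{sec:limits} concern the axiom as stated here.

\section{Impossibility Results}\label{sec:imp}

We take the three theorems of \citet{Endriss2025} in their original order.

\paragraph{Pareto Efficiency.}
Endriss uses a one-agent profile to separate Pareto Efficiency from another
axiom, Inversion Invariance. Such a profile also suffices here.

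\begin{theorem}\label{thm:pareto}
For $m\geq 2$, Pareto Efficiency and Weak Position Unanimity are incompatible.
\end{theorem}

\begin{proof}
Let $R$ consist of a single ranking, with $a$ on top. Pareto Efficiency gives
$\Delta(R)=\{a\}\neq X$. As $a$ is fixed, this violates Weak Position Unanimity.
\end{proof}

\paragraph{A common profile.}
Now let $m\geq 3$. Choose distinct proposals $a,b,c$, let $T$ be a (possibly
empty) word listing all the others, and put
\[ R_\star \;=\; (abc\,T,\; cba\,T). \]
This is Endriss's profile $(abc,cba)$ with a common tail. It is not unanimous,
and all proposals except $a$ and $c$ are fixed. So Position Unanimity implies
that
\begin{equation}\label{eq:three}
\Delta(R_\star)\ \text{ is one of }\ \{a\},\ \{c\},\ \{a,c\}.
\end{equation}

\paragraph{Profile-index-based measures.}
A neutral index cannot tell $a$, $b$, and $c$ apart.

\begin{theorem}\label{thm:index}
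For $m\geq 3$ and every neutral profile index function $\delta$, the DSF
$\Delta_\delta$ violates Position Unanimity.
\end{theorem}

\begin{proof}
Lifting $a$, $b$, or $c$ to the top of $R_\star$ yields, respectively,
\[ (abc\,T,\;acb\,T), \qquad (bac\,T,\;bca\,T), \qquad (cab\,T,\;cba\,T). \]
All three have the form $(xyz\,T,\;xzy\,T)$, so $\delta$ gives them the same
value. Hence $\Delta_\delta(R_\star)$ contains all or none of $a,b,c$, contrary
to~\eqref{eq:three}.
\end{proof}

\paragraph{Clone Consistency.}
The remaining axioms also exclude every option in~\eqref{eq:three}.

\begin{theorem}\label{thm:clone}
For $m\geq 3$, Anonymity, Neutrality, Clone Consistency, and Position Unanimity
are incompatible.
\end{theorem}

\begin{proof}
Exchanging $a$ and $c$ in $R_\star$ has the same effect as exchanging the two
agents. So, by Neutrality and Anonymity, $\Delta(R_\star)$ is invariant under
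exchanging $a$ and~$c$, and \eqref{eq:three} leaves only $\{a,c\}$. But $a$ is a
clone of $b$ and not of~$c$, so this violates Clone Consistency.
\end{proof}

\noindent
Endriss remarks that Theorem~\ref{thm:index} can also be derived from
Theorem~\ref{thm:clone}. That route requires $\Delta_\delta$ to be anonymous,
which does not follow from neutrality of~$\delta$.\footnote{Let $\delta(R)=1$ if
$R$ has at least two agents and the two lowest-numbered ones report different
rankings, and let $\delta(R)=0$ otherwise. Then $\delta$ is neutral, but
$\Delta_\delta$ returns $X$ for $(abc\,T,abc\,T,bac\,T)$ and $\{a,b\}$ for
$(abc\,T,bac\,T,abc\,T)$.} The direct proof above needs no such assumption.

\section{Limits to Simplification}\label{sec:limits}

The proof of Theorem~\ref{thm:clone} applies each of four axioms at a single
profile. We now show that both the axioms and the pattern in that profile are
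needed.

\paragraph{Independence of the axioms.}
No proof can omit one of the four axioms.

\begin{proposition}\label{prop:indep}
Any three of the axioms in Theorem~\ref{thm:clone} are satisfied by some DSF.
\end{proposition}

\begin{proof}
Always returning $X$ satisfies the three axioms other than Position Unanimity.
For the other cases, return $X$ on unanimous profiles. On any other profile, the
set $V$ of proposals that are not fixed is nonempty. To do without Clone
Consistency, return~$V$. To do without Neutrality, return only the first member
of $V$ in a predetermined order on~$X$. To do without Anonymity, return only the
member of $V$ ranked highest by the lowest-numbered agent.

These three DSFs satisfy Position Unanimity and the required symmetry axioms by
construction. The last two also satisfy Clone Consistency, which cannot be
violated by returning $X$ or a singleton.
\end{proof}

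\paragraph{Necessity of the pattern.}
Say that a profile contains a \emph{balanced reversal} if there are proposals
$a,b,c$, with $b$ fixed, such that half of the rankings contain the consecutive
block $abc$ and the other half contain the consecutive block~$cba$.

\begin{theorem}\label{thm:pattern}
For every $m$, there is a DSF that satisfies Anonymity, Neutrality, and Clone
Consistency, and that meets the condition of Position Unanimity at every profile
without a balanced reversal.
\end{theorem}

\begin{proof}
Given $R$, form the graph on $X$ whose edges are the pairs of clones. Let $M$ be
the union of those connected components that contain no fixed proposal.
\begin{enumerate}
\item If $R$ is unanimous, return $X$.
\item If $R$ is not unanimous and $M\neq\emptyset$, return $M$.
\end{enumerate}
Otherwise some proposal is not fixed, and a path leads from it to a fixed one.
Hence some fixed proposal has a clone that is not fixed. Let $b$ be the
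highest-placed fixed proposal with this property. It has either one or two
clones.
\begin{enumerate}\setcounter{enumi}{2}
\item If $b$ has just one clone, return that clone alone.
\end{enumerate}
If $b$ has two clones $a$ and $c$, then every ranking contains the block $abc$
or the block $cba$, always in the same three positions. One of $a,c$ is not
fixed, so both blocks occur, and neither $a$ nor $c$ is fixed.
\begin{enumerate}\setcounter{enumi}{3}
\item If one block occurs more often than the other, return its first proposal
alone.
\item If the two blocks occur equally often, return $X$.
\end{enumerate}
This definition refers only to positions, adjacency, and numbers of agents, and
involves no arbitrary choices. So the DSF is anonymous and neutral. Each output
is a singleton or a union of components, so Clone Consistency holds. In
cases~2--4 no fixed proposal is returned, and in case~1 Position Unanimity
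demands nothing. Finally, case~5 arises only if $R$ contains a balanced
reversal.
\end{proof}

\noindent
Thus, whatever use it makes of the other three axioms, a proof of
Theorem~\ref{thm:clone} must apply Position Unanimity at a profile with a
balanced reversal. Such a profile has at least two agents, and they disagree on
at least three pairs of proposals. The profile $R_\star$ attains both bounds for
every $m\geq 3$.

\begin{corollary}\label{cor:parity}
Let $m\geq 3$ and $n\geq 1$. On the domain of profiles with exactly $n$ agents,
the four axioms of Theorem~\ref{thm:clone} are compatible if and only if $n$ is
odd.
\end{corollary}

\begin{proof}
For odd $n$ there are no balanced reversals, so Theorem~\ref{thm:pattern}
applies. For even~$n$, take $n/2$ copies of each ranking in $R_\star$. Then
\eqref{eq:three} holds for this profile, and the proof of
Theorem~\ref{thm:clone} goes through with the two halves of the electorate in
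place of the two agents.
\end{proof}

\section{Conclusion}

Two profiles, with one and two agents respectively, suffice to prove all three
of Endriss's impossibility theorems for any $m\geq 3$. For the theorem on Clone
Consistency we did not shorten the original three-proposal argument, but showed
that it extends to every larger number of proposals and that its ingredients
occur in every proof. The conflict disappears once Position Unanimity is waived
at profiles with a balanced reversal. The DSF demonstrating this was built for
that purpose only, and it would be interesting to know whether a natural measure
of divisiveness can offer the same guarantee.

\end{document}
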